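# Tight Bounds on the Value of Personalization in Assortment Planning with Marginal Distributions

Claude

*Autonomous unpublished manuscript*

Under the marginal distribution model (MDM), the best profit-nested assortment earns at least half of the optimal profit. Sun, Ahipasaoglu and Li, who proved this, asked whether the guarantee survives against a clairvoyant firm that personalizes the assortment for every customer. We show that it does not, and we find the constants that replace it. The clairvoyant faces any population that reproduces the sales of the MDM on profit-nested assortments; such populations exist, and all give it the same profit. When the outside noise has a log-concave density with support bounded below, and the product noises have bounded hazard rates, we express the worst-case ratio of clairvoyant profit to profit-nested profit as a single integral. We then let all noises be rescalings of one distribution, with the outside scale at most $B$ times the scale of any product. Over all catalog sizes, the worst-case ratio for exponential marginals is $2$ if $B\le1$ and $1+B\ln B/(B-1)$ if $B>1$. It is $2+B$ for Cauchy marginals and $1+(1+B)^2$ for the marginal moment model. For Gumbel, logistic, normal and uniform marginals it equals the number of products. Every bound is tight even if the firm uses its optimal assortment. Among MDMs with identical log-concave marginals, only the multinomial logit model keeps the factor $2$.

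*Key words*: assortment optimization, marginal distribution model, personalization, prophet inequality, approximation ratio

## 1. Introduction

A firm that shows every customer the same assortment loses money in two ways. Some customers buy a cheap product although they would have accepted a more profitable one. Others leave although they would have bought a product that was withheld. A *clairvoyant* firm avoids both losses by showing each customer the most profitable product that she prefers to leaving. Its profit bounds what any personalization system can earn. Gallego and Berbeglia (2021) proved that, under the multinomial logit (MNL) model and several others, this profit is at most twice that of the best profit-nested assortment.

Sun et al. (2020) found the same factor under the marginal distribution model (MDM), a broad generalization of MNL. For every MDM, the best profit-nested assortment earns half as much as the best single assortment. They left open whether the single assortment can be replaced by the clairvoyant. If it could, personalization would at most double profit whatever the marginals were.

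We determine how far their theorem extends in this direction. Throughout, $Q$ is the number of products, and $B$ bounds the ratio of the scale of the outside noise to the scale of a product's noise. We address four questions.

1. **Benchmark.** An MDM need not be a random utility model. What does a clairvoyant earn under it?

   *Proposition 1 shows that one joint distribution with the given marginals reproduces the MDM on all profit-nested assortments at once. Every population with these sales gives the clairvoyant the same profit, and no joint distribution with the given marginals gives it more than twice as much.*

2. **Half Approximation.** Does the factor $2$ survive?

   *No. Example 1 breaks it with three products, in an MDM that is also a mixed logit model. For a log-concave family of marginals, Corollary 2 gives a necessary and sufficient condition for the factor $2$. With identical marginals, only MNL meets it.*

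3. **Exact Ratio.** What replaces the factor $2$?

   *Theorem 1 gives the exact constant when the outside noise is log-concave and bounded below, and the product hazard rates are bounded. For exponential marginals with $B>1$, it is $1+B\ln B/(B-1)$.*

4. **Choice of Marginals.** How much does the family of marginals matter?

   *Theorems 2 and 3 settle the other five families in the case study of Sun et al. (2020), for every $B$ and every $Q$. With equal scales, the ratio tends to $3$ for Cauchy marginals and to $5$ for the marginal moment model as $Q$ grows. It equals $Q$, the largest possible value, for Gumbel, logistic and uniform marginals.*

Section 2 reviews the model and earlier work. Section 3 develops the benchmark, Section 4 states the bounds, and Section 5 concludes. The proofs are in the appendix.

## 2. Literature Review

### 2.1. Marginal Distribution Models

The MDM is due to Natarajan et al. (2009). Let $\mathcal Q=\{1,\dots,Q\}$ be the products and $0$ the outside option. Alternative $j$ has utility $U_j=v_j+\tilde\epsilon_j$, where $v_0=0$ and only the marginal distribution of $\tilde\epsilon_j$ is specified. We assume that all marginal c.d.f.s are continuous, and write $G_j(\lambda)=P(U_j>\lambda)$ and $F_0=1-G_0$.

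The *level* $\lambda_S$ of a nonempty assortment $S$ is the smallest solution of
$$\sum_{j\in S}G_j(\lambda)=F_0(\lambda).$$
The choice probabilities are $x_j(S)=G_j(\lambda_S)$ for $j\in S\cup\{0\}$, and the purchase probability is $D(S)=F_0(\lambda_S)$. We set $D(\emptyset)=0$. When the noises have finite means, these probabilities come from an *extremal* joint distribution, one that maximizes the expected utility of the choice from $S\cup\{0\}$. The same formulas are used for Cauchy noise.

Adding products cannot lower the level. The MDM is therefore *regular*: each $x_j(S)$, including $x_0(S)$, is non-increasing in $S$. For disjoint $S$ and $T$, it follows that
$$0\le D(S\cup T)-D(S)\le\sum_{j\in T}x_j(S\cup T)\le\sum_{j\in T}x_j(\{j\}).\tag{1}$$

For a c.d.f. $F$ and $B>0$, let $\mathcal M(F,B)$ be the class of MDMs in which $\tilde\epsilon_0$ and every $\alpha_j\tilde\epsilon_j$ have c.d.f. $F$, for some $\alpha_j\in(0,B]$. The $v_j$ are unrestricted. Two cases were studied by Mishra et al. (2014).

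- Exponential $F$ gives the marginal exponential model (MEM), with $x_j=e^{\alpha_jv_j}x_0^{\alpha_j}$. It is MNL when all $\alpha_j=1$.
- $F(t)=\frac12\big(1+t/\sqrt{1+t^2}\big)$ gives the marginal moment model (MMM).

Sun et al. (2020) showed that the consumption shares of the multiple-discrete-choice (MDC) model form an MDM, and that its positive version (p-MDC) is equivalent to MEM. Neither MDM nor the random utility model (RUM) contains the other (Ruan et al. 2022).

### 2.2. Assortment Planning and Personalization

Product $j$ has unit profit $p_j>0$, and assortment $S$ earns $\Pi(S)=\sum_{j\in S}p_jx_j(S)$. Let $\pi_1>\dots>\pi_m$ be the distinct unit profits, and put $\pi_{m+1}=0$. The *profit-nested* assortments are $S_i=\{j:p_j\ge\pi_i\}$, and $S_0=\emptyset$. We write
$$D_i=D(S_i),\qquad \Pi^{\rm nest}=\max_i\Pi(S_i),\qquad \Pi^*=\max_S\Pi(S).$$

Berbeglia and Joret (2020) gave tight bounds on $\Pi^*/\Pi^{\rm nest}$ for regular models. Sun et al. (2020, Theorem 5) proved that $\Pi^*\le2\Pi^{\rm nest}$ under MDM. Our question appears in the discussion after that theorem.

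The closest work is Gallego and Berbeglia (2021). They introduced the clairvoyant firm and proved the factor $2$ for MNL, for some of its generalizations, and for independent differences $U_j-U_0$. They also showed that the factor is at most $Q$ for regular models, and that it can approach $Q$ for RUMs.

One of their examples with factor $Q$ has deterministic product utilities. It can be read as a degenerate MDM with $B=\infty$, so it already suggests that some restriction on the marginals is needed. It does not decide the question for any fixed class $\mathcal M(F,B)$. Our Lemma 1 refines their argument based on odds ratios, and our Lemma 3 adapts the geometric constructions in their paper and in Berbeglia and Joret (2020). Table 1 places our results beside the earlier ones.

| Source | Choice model | Benchmark | Worst-case ratio to $\Pi^{\rm nest}$ |
|---|---|---|---|
| Sun et al. (2020) | MDM | optimal assortment | $2$ |
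| Gallego and Berbeglia (2021) | MNL | clairvoyant | at most $2$ |
| | RUM | clairvoyant | $Q$ |
| This paper | MEM and p-MDC, $B\le1$ | clairvoyant | $2$ |
| | MEM and p-MDC, $B>1$ | clairvoyant | $1+B\ln B/(B-1)$ |
| | Cauchy marginals | clairvoyant | $2+B$ |
| | MMM | clairvoyant | $1+(1+B)^2$ |
| | Gumbel, logistic, normal or uniform marginals | clairvoyant | $Q$ |
| | MDC, read as an MDM | clairvoyant | $Q$ |

**Table 1. Guarantees for profit-nested assortments. Entries that do not involve $Q$ are suprema over all catalog sizes.**

## 3. The Clairvoyant Benchmark under MDM

Given a joint distribution of utilities, the clairvoyant earns $E[\max\{p_j:U_j>U_0\}]$, where an empty maximum is zero. An MDM does not supply one joint distribution, because its extremal distribution may change with the assortment. Nevertheless, its sales determine a natural benchmark:
$$C=\sum_{i=1}^m\pi_i(D_i-D_{i-1})=\sum_{i=1}^m(\pi_i-\pi_{i+1})D_i .\tag{2}$$

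**Proposition 1** *Every MDM has the following properties.*

*(a) There is a joint distribution with the given marginals under which utility-maximizing customers choose from each of $S_1,\dots,S_m$ with the MDM probabilities. If the means are finite, it is extremal for all these assortments.*

*(b) The clairvoyant earns exactly $C$ in every RUM whose purchase probabilities on $S_1,\dots,S_m$ are $D_1,\dots,D_m$.*

*(c) If the MDM is a mixture of regular customer segments, giving each segment its own assortment earns at most $C$.*

*(d) Under any joint distribution with the given marginals, the clairvoyant earns at most $2C$.*

Appendix A.1 contains the proof. From now on we call $C$ the clairvoyant profit. We say that a class of MDMs has *personalization ratio* $\rho$ if
$$\sup C/\Pi^{\rm nest}=\sup C/\Pi^*=\rho,$$
where the suprema range over its instances with $\Pi^*>0$ and over all unit profits. Thus profit-nested assortments achieve the factor $\rho$, and no other choice of a single assortment achieves a better one.

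For an important subclass of MEM, one population reproduces the model on *all* assortments.

**Proposition 2** *An MEM with $\alpha_1=\dots=\alpha_Q=B\ge1$ is a mixed logit model, and hence a RUM.*

The proof, in Appendix A.2, uses the Fuss–Catalan distribution as the mixing distribution. This subclass already contains a counterexample to the half approximation.

**Example 1** *Take an MEM with three products and $\alpha_j=2$, so that $x_j=w_jx_0^2$ with $w_j=e^{2v_j}$. Let*
$$w=(0.11,\ 1.89,\ 378),\qquad p=\Big(11,\ \tfrac{31}{21},\ \tfrac{22}{21}\Big).$$
*The profit-nested assortments have outside shares $10/11$, $1/2$ and $1/20$. Each earns exactly $1$, and the other assortments earn less. However,*
$$C=1+\tfrac{31}{21}\cdot\tfrac9{22}+\tfrac{22}{21}\cdot\tfrac9{20}>2.07 .$$

## 4. The Value of Personalization under MDM

### 4.1. An Exact Formula for Bounded Hazard Rates

Product $j$ has *hazard rate at most $h$* if $e^{h\lambda}G_j(\lambda)$ is non-decreasing. This limits how quickly the product loses demand as competitors raise the level.

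**Theorem 1** *Let $0<h<\infty$. Suppose that the outside noise has a log-concave density $f$ whose support is bounded below. Put $I(q)=f(F_0^{-1}(q))$ and*
$$\rho(F_0,h)=1+\int_0^1\frac{dq}{\min\{1,\ q+I(q)/h\}} .$$

*(a) The constant $\rho(F_0,h)$ is finite. If every product has hazard rate at most $h$, then $C\le\rho(F_0,h)\,\Pi^{\rm nest}$.*

*(b) Fix any noise distribution whose hazard rate is at most $h$ and tends to $h$ at $+\infty$. Over instances of all sizes in which every product has this noise, the supremum of $C/\Pi^*$ is $\rho(F_0,h)$.*

Appendix A.4 contains the proof. The integrand is a break-even unit profit. Suppose that the current assortment earns $1$, sells with probability $q$, and loses demand at the fastest permitted rate. Adding a very small product with unit profit $1/(q+I(q)/h)$ then leaves its profit unchanged to first order. The clairvoyant, however, collects that unit profit from every new buyer. The worst instance is a long sequence of such products, closed by a dominant product of unit profit $1$.

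In part (a), the products may have different marginals, and these need not be log-concave. For exponential outside noise we have $I(q)=1-q$, and the integral is elementary.

**Corollary 1** *The personalization ratio of MEM with all $\alpha_j\le B$ is*
$$2\quad\text{if }B\le1,\qquad\qquad 1+\frac{B\ln B}{B-1}\quad\text{if }B>1.$$
*For $B\ge1$, the lower bound is approached by instances that are also mixed logit models.*

The last sentence follows from Theorem 1(b) and Proposition 2. By Theorem 2 of Sun et al. (2020), the corollary covers p-MDC, where $\alpha_j=(1-\sigma_0)/(1-\sigma_j)$ in terms of its utility exponents.

The two guarantees for MEM lie on opposite sides of MNL. Profit-nested assortments are optimal when all $\alpha_j\ge1$ (Sun et al. 2020, Corollary 1). They earn half of the clairvoyant profit when all $\alpha_j\le1$.

In general, $\rho(F_0,h)=2$ exactly when $I(q)\ge h(1-q)$ for all $q$. This says that the outside hazard rate is at least $h$ on its support. In that case the guarantee holds however the noises are coupled.

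**Proposition 3** *Suppose that $U_0\ge0$, that $G_0(\lambda)\le e^{-h\lambda}$ for $\lambda\ge0$, and that every product has hazard rate at most $h$. Then the clairvoyant earns at most $2\Pi^{\rm nest}$ under every joint distribution with the given marginals.*

The proof, in Appendix A.5, is a threshold argument in the style of Samuel-Cahn (1984).

### 4.2. A Dichotomy for Log-Concave Families

The next bound makes no assumption on the shape of the marginals.

**Lemma 1** *Let $r\in[0,1]$, and suppose that $x_j(S)\ge r\,x_j(\{j\})\,x_0(S)$ whenever $j\in S$. Then*
$$C\le\Big(1+\sum_{i=0}^{Q-2}(1-r)^i\Big)\Pi^{\rm nest}.$$

The proof is in Appendix A.3. The case $r=0$ always applies and gives the known bound $Q$. For $r>0$ the constant is at most $1+1/r$, whereas the auxiliary MNL bounds of Gallego and Berbeglia (2021) give $2/r$.

A log-concave density has a non-decreasing hazard rate on the interior of its support. Let $\underline h_F$ and $\overline h_F\le\infty$ denote its infimum and supremum there.

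**Theorem 2** *Let $F$ have a log-concave density, and let $B>0$.*

*(a) If the support of $F$ is bounded below and $\overline h_F<\infty$, then $\mathcal M(F,B)$ has the finite personalization ratio $\rho(F,B\overline h_F)$.*

*(b) Otherwise, for every $Q$, the $Q$-product instances of $\mathcal M(F,B)$ have personalization ratio exactly $Q$.*

*Both lower bounds are approached with all $\alpha_j=B$.*

Appendix A.6 contains the proof. Part (b) covers the Gumbel, logistic, normal and uniform families. As an instance of part (a), take identical gamma marginals with density $te^{-t}$. Their ratio is
$$1+\int_0^\infty\frac{t\,dt}{e^t-1}=1+\frac{\pi^2}6 .$$

**Corollary 2** *Let $F$ have a log-concave density. Then $C\le2\Pi^{\rm nest}$ holds throughout $\mathcal M(F,B)$ if and only if $B\,\overline h_F\le\underline h_F$. It holds for all MDMs with identical marginals $F$ if and only if $F$ is a shifted exponential distribution, so that the model is MNL.*

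In case (a), this is the criterion for $\rho=2$ noted above. In case (b), the ratio is $3$ with three products, and the inequality fails because $\underline h_F=0$ or $\overline h_F=\infty$. For $B=1$, the inequality forces a constant hazard rate.

The construction for case (b) also applies to the full MDC model.

**Corollary 3** *The $Q$-product MDC models, read as MDMs, have personalization ratio $Q$. This holds even when all utility exponents $\sigma_j$ are equal.*

Its proof is also in Appendix A.6.

### 4.3. Heavy-Tailed Families

Among log-concave families, a support that is unbounded below forces the ratio $Q$. Heavy tails restore a constant.

**Theorem 3** *Let $F$ be continuous, strictly increasing and symmetric about zero, and put $G=1-F$. Suppose that, for some $\nu>0$:*

*(i) $t^\nu G(t)$ is non-decreasing on $[0,\infty)$ and has a finite limit;*

*(ii) $G(s+t)\ge G(s)G(t)$ for all $s,t\ge0$.*

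*Let $B>0$ and $K=(1+B)^\nu$. Then the $Q$-product instances of $\mathcal M(F,B)$ have personalization ratio*
$$1+K\Big(1-\big(1-\tfrac1K\big)^{Q-1}\Big).$$
*The Cauchy distribution satisfies the hypotheses with $\nu=1$, and the MMM distribution satisfies them with $\nu=2$.*

Appendix A.7 contains the proof. The constant $K$ measures how far a niche product can be crowded out. In the worst case, a much more popular niche product leaves it a fraction $1/K$ of its demand. In Theorem 2(b), this fraction can be made arbitrarily small.

Letting $Q$ grow gives the ratios $2+B$ and $1+(1+B)^2$ in Table 1. Three products already give $3-1/K>2$, for every $B>0$.

## 5. Conclusion

The half approximation for profit-nested assortments holds for every MDM against a single assortment, but against a clairvoyant the guarantee depends on the marginals. With equal scales, the six families fitted by Sun et al. (2020) have worst-case ratios $2$, $3$, $5$, $Q$, $Q$ and $Q$. The choice of a family therefore also limits the gain from personalization that the fitted model can predict.

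Two questions remain. We have not found the best constant in Theorem 1 for a fixed number of products. Also, if the clairvoyant may use a coupling that contradicts the sales of the MDM, our results determine the constant only within a factor of two, except in the setting of Proposition 3.

# Appendix

## A. Proofs

We write $\lambda_i=\lambda_{S_i}$ and $\Pi_i=\Pi(S_i)$. If $\Pi^{\rm nest}=0$, then $D_m=0$ and $C=0$. In proving upper bounds on $C/\Pi^{\rm nest}$, we may therefore rescale the profits so that $\Pi^{\rm nest}=1$.

### A.1. Proof of Proposition 1.

**Proof.** (a) For each $i$, we build a partition of $[0,1]$ into sets $E^i_j$, $j\in S_i\cup\{0\}$, of measures $G_j(\lambda_i)$. Start with $E^0_0=[0,1]$. At step $i$, shrink each existing set to its required measure, which is possible because the levels are non-decreasing. Divide the released part among the new products. The required measures sum to one, so this gives a partition.

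For fixed $j$, the sets $E_j^i$ decrease in $i$ and have the same probabilities as the events $\{U_j>\lambda_i\}$. Draw a uniform point of $[0,1]$. Its membership in these sets specifies an interval for $U_j$. Given the point, draw the $U_j$ independently from their marginals conditioned on these intervals. Then each $U_j$ has the correct marginal, ties have probability zero, and $U_j>\lambda_i$ exactly on $E^i_j$.

Exactly one member of $S_i\cup\{0\}$ has utility above $\lambda_i$, and it is chosen. This gives the MDM probabilities. Every coupling satisfies
$$\max_{j\in S_i\cup\{0\}}U_j\le\lambda_i+\sum_{j\in S_i\cup\{0\}}(U_j-\lambda_i)^+ .$$
The mean of the right side depends only on the marginals. Our coupling attains equality, so it is extremal.

(b) The clairvoyant earns at least $\pi_i$ from a customer exactly when she would buy from $S_i$. This event has probability $D_i$. Now use (2).

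(c) In any regular model,
$$\Pi(S)=\sum_i(\pi_i-\pi_{i+1})\sum_{j\in S\cap S_i}x_j(S)\le\sum_i(\pi_i-\pi_{i+1})D(S\cap S_i)\le C .$$
Apply this to each segment, and note that $C$ is linear in the choice probabilities.

(d) If $U_j>U_0$ for some $j\in S_i$, then $U_0\le\lambda_i$ or $U_j>\lambda_i$. The probability is therefore at most $F_0(\lambda_i)+\sum_{j\in S_i}G_j(\lambda_i)=2D_i$. Sum as in (2). ■

### A.2. Proof of Proposition 2.

**Proof.** Put $w_j=e^{Bv_j}$ and $w=\sum_{j\in S}w_j$. The outside share is the positive root $t(w)$ of $t+wt^B=1$. It is real analytic on $[0,\infty)$ by the implicit function theorem. For small $w$, Lagrange inversion gives
$$t(w)=\sum_{n\ge0}\frac1{Bn+1}\binom{Bn+1}{n}(-w)^n .$$
For real $B\ge1$, the numbers $\frac1{Bn+1}\binom{Bn+1}n$ are the moments of a bounded nonnegative random variable $\xi$ (Młotkowski et al. 2013). Hence $t(w)=E[1/(1+\xi w)]$ for small $w$, and by analyticity for all $w\ge0$. Finally,
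$$x_j(S)=w_jt(w)^B=\frac{w_j}{w}\big(1-t(w)\big)=E\Big[\frac{\xi w_j}{1+\xi w}\Big].$$
This is a mixed logit model. ■

### A.3. Proof of Lemma 1, and Two Constructions.

**Proof of Lemma 1.** Let $\Pi^{\rm nest}=1$. Put $e_i=(\pi_i-1)^+(D_i-D_{i-1})$ and $E_i=e_1+\dots+e_i$, with $E_0=0$.

Consider an index $i$ with $\pi_i>1$. Then $x_0(S_i)>0$, since otherwise $\Pi_i\ge\pi_i>1$. Subtracting $D_i$ from both sides of $\Pi_i\le1$ and dividing by $x_0(S_i)$ gives
$$\sum_{j\in S_i}(p_j-1)\frac{x_j(S_i)}{x_0(S_i)}\le1.\tag{3}$$
By (1), the products with profit $\pi_i$ contribute at least $e_i$ to this sum. By (1) and the hypothesis, those with profit $\pi_l$, $l<i$, contribute at least $re_l$. Thus $E_i\le1+(1-r)E_{i-1}$. If instead $\pi_i\le1$, then $E_i=E_{i-1}$. By induction,
$$E_i\le\sum_{l=0}^{i-1}(1-r)^l\quad\text{for all }i .$$

Let $\theta=\max\{1,\pi_m\}$. Then $\theta D_m\le1$, because $D_m\le1$ and $\pi_mD_m\le\Pi_m\le1$. Therefore
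$$C\le\theta D_m+\sum_{i<m}(\pi_i-\theta)^+(D_i-D_{i-1})\le1+E_{m-1}.$$
Since $m\le Q$, the lemma follows. ■

All our lower bounds end with the addition of one dominant product.

**Lemma 2** *Take an instance in which all unit profits exceed $1$. Add a product with unit profit $1$ and any continuous noise, and let its deterministic utility tend to $+\infty$. Then the clairvoyant profit tends to $1+C-D(\mathcal Q)$ and the optimal profit tends to $\max\{1,\Pi^*\}$, where $C$, $D(\mathcal Q)$ and $\Pi^*$ refer to the original instance.*

**Proof.** Fix a number $\Lambda$ and an assortment containing the new product. If its level is at least $\Lambda$, every other alternative $j$, including $0$, has share at most $G_j(\Lambda)$. Otherwise their total share is at most $1-G_{\rm new}(\Lambda)$, which tends to zero. Since $\Lambda$ is arbitrary, the share of the new product tends to one in every assortment containing it. Both claims follow. ■

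**Lemma 3** *Let $Q\ge2$ and $r\in[0,1)$. Consider a sequence of MDMs with products $1,\dots,Q-1$. Put $d_i=x_i(\{i\})$ and $\ell_i=\lambda_{\{i\}}$. Suppose that all $d_i>0$, that $d_{Q-1}\to0$, and that for all $j<i$,*
$$d_j/d_i\to0,\qquad G_j(\ell_i)/d_j\to r .$$
*Set $p_i=(1-r)^{i-1}/d_i$. After adding the product of Lemma 2, we obtain $Q$-product instances with*
$$C/\Pi^*\ge1+\sum_{i=0}^{Q-2}(1-r)^i-o(1).$$

**Proof.** Eventually $p_1>\dots>p_{Q-1}>1$. If $i$ is the largest index in $S$, then $\lambda_S\ge\ell_i$, so
$$\Pi(S)\le p_id_i+\sum_{j<i}p_jG_j(\ell_i)\longrightarrow(1-r)^{i-1}+r\sum_{j<i}(1-r)^{j-1}=1 .$$
By (1), $d_i\le D_i\le d_1+\dots+d_i$. Hence $D_i-D_{i-1}=(1+o(1))d_i$. It follows that $C\to\sum_{i=1}^{Q-1}(1-r)^{i-1}$ and $D_{Q-1}\to0$. Now apply Lemma 2. ■

### A.4. Proof of Theorem 1.

**Proof.** Translate all utilities so that the support of $f$ has interior $(0,b)$, where $b\le\infty$. Set $f=0$ on $[b,\infty)$. The hazard bound makes each $G_j$, $j\in\mathcal Q$, positive everywhere. Every nonempty assortment therefore has a positive level.

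*Preliminaries.* For $\lambda>0$, define
$$W=F_0e^{h\lambda},\qquad u=\frac h{f+hF_0},\qquad \bar u=\max\{u,1\},\qquad \delta=\frac{fe^{-h\lambda}}{f+hF_0}.$$
The function $W$ increases continuously and strictly from $0$ to $\infty$, and $dW=(f+hF_0)e^{h\lambda}d\lambda$. Hence
$$e^{h\lambda}=1+\int_0^\lambda u\,dW,\qquad dF_0=\delta\,dW .\tag{4}$$

We use the standard fact that $I$ is concave. It holds because the right derivative of $I$ is that of $\ln f$, evaluated at $F_0^{-1}(q)$. It has two consequences.

- Since $I$ is concave and positive, $I(q)/q$ is non-increasing. Thus $f/F_0$ is non-increasing, and so is $\delta$. Also $0\le\delta\le e^{-h\lambda}$.
- The function $\min\{1,q+I(q)/h\}$ is concave, is at most $1$, and tends to $1$ as $q\to1$. It is therefore non-decreasing. On $(0,b)$, its reciprocal at $q=F_0(\lambda)$ is $\bar u(\lambda)$, and $\bar u=1$ on $[b,\infty)$. So $\bar u$ is non-increasing.

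The substitution $q=F_0(\lambda)$ gives $\rho(F_0,h)=1+\int\bar u\,dF_0$. This is finite, because $uf\le h$ below the median and $u\le2$ above it.

*Part (a).* Let $\Pi^{\rm nest}=1$, and put $\lambda_0=0$ and $\Pi_0=0$. The hazard bound gives
$$\Pi_i-\pi_iD_i=\sum_{j\in S_{i-1}}(p_j-\pi_i)G_j(\lambda_i)\ge e^{-h(\lambda_i-\lambda_{i-1})}\big(\Pi_{i-1}-\pi_iD_{i-1}\big).$$
Multiplying by $e^{h\lambda_i}$ and rearranging, we get
$$\pi_i\big(W(\lambda_i)-W(\lambda_{i-1})\big)\le\Pi_ie^{h\lambda_i}-\Pi_{i-1}e^{h\lambda_{i-1}} .\tag{5}$$

Let $\pi(\lambda)$ equal $\pi_i$ on $(\lambda_{i-1},\lambda_i]$ and $0$ beyond $\lambda_m$, so that $C=\int\pi\,dF_0$. Define
$$A(\lambda)=\int_0^\lambda(\pi-\bar u)\,dW .$$
Summing (5) gives $\int_0^{\lambda_i}\pi\,dW\le\Pi_ie^{h\lambda_i}\le e^{h\lambda_i}$. By (4) and $\bar u\ge u$, it follows that $A(\lambda_i)\le1$ for $i=0,\dots,m$.

On each interval $(\lambda_{i-1},\lambda_i]$, the integrand $\pi-\bar u$ is non-decreasing. Its sign can change only from negative to positive, so $A$ attains its maximum over $[\lambda_{i-1},\lambda_i]$ at an endpoint. Beyond $\lambda_m$, the function $A$ decreases. Hence $A\le1$ everywhere.

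For $s\in(0,1)$, the set $\{\delta>s\}$ is an interval with endpoints $0$ and some $\mu_s<\infty$; take $\mu_s=0$ if it is empty. By (4) and Fubini's theorem,
$$C-\int\bar u\,dF_0=\int\delta\,(\pi-\bar u)\,dW=\int_0^1A(\mu_s)\,ds\le1 .$$
This proves (a).

*Part (b).* By (a), only the lower bound remains. If $\bar u\equiv1$, then $\rho(F_0,h)=2$. In that case apply Lemma 3 with $Q=2$ and $v_1\to-\infty$.

Otherwise, let $t^*=\sup\{\lambda:\bar u(\lambda)>1\}>0$. On $(0,t^*)$, the function $u=\bar u$ is continuous, non-increasing and greater than $1$. Choose a grid $0=t_0<t_1<\dots<t_k<t^*$, and define $k$ product types by
$$w_i=W(t_i)-W(t_{i-1}),\qquad p_iw_i=\mathbf 1\{i=1\}+\int_{t_{i-1}}^{t_i}u\,dW .$$
Then $p_1\ge\dots\ge p_k$ and $p_i\ge u(t_i)>1$. By (4), $p_1=1/F_0(t_1)$.

For large $n$, create $n$ products of each type, all with the prescribed noise. Choose their deterministic utilities so that a product $j$ of type $i$ has $G_j(0)=w_i/n$. These utilities tend to $-\infty$ as $n$ grows. The hazard rate is at most $h$ and tends to $h$, so there are numbers $\eta_n\to0$ with
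$$\frac{w_i}ne^{-h\lambda}\le G_j(\lambda)\le(1+\eta_n)\frac{w_i}ne^{-h\lambda}\qquad\text{for }0\le\lambda\le t_k+1.\tag{6}$$

Let a nonempty assortment $S$ contain a fraction $y_i$ of the products of type $i$. Define $\mu\le t_k$ by $W(\mu)=\sum_iy_iw_i$. Take $n$ so large that $(1+\eta_n)W(t_k)<W(t_k+1)$. Then (6) gives $\lambda_S<t_k+1$ and
$$W(\mu)\le W(\lambda_S)\le(1+\eta_n)W(\mu).\tag{7}$$
Because $u$ is non-increasing on $(0,t_k]$, its integral over a given amount of $dW$-mass is largest when the mass is taken from the left. Thus
$$\sum_iy_ip_iw_i\le1+\int_0^\mu u\,dW=e^{h\mu}.$$
By (6) and (7), $\Pi(S)\le(1+\eta_n)e^{h(\mu-\lambda_S)}\le1+\eta_n$. Hence $\Pi^*\le1+\eta_n$.

Also by (7), the level of the assortment formed by the first $i$ types tends to $t_i$. Therefore
$$\lim_{n\to\infty}\big(C-D(\mathcal Q)\big)=\sum_{i=1}^k(p_i-1)\big(F_0(t_i)-F_0(t_{i-1})\big).$$
This is at least
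$$1-F_0(t_1)+\sum_{i=2}^k\big(u(t_i)-1\big)\big(F_0(t_i)-F_0(t_{i-1})\big).$$
Refine the grid, and then let $t_1\to0$ and $t_k\to t^*$. The last expression tends to $1+\int(\bar u-1)\,dF_0=\rho(F_0,h)-1$. Lemma 2, applied with the prescribed noise, completes the proof. ■

### A.5. Proof of Proposition 3.

**Proof.** All $G_j$, $j\in\mathcal Q$, are positive, so the levels and $\Pi^{\rm nest}$ are positive. Let $\Pi^{\rm nest}=1$ and $S=\{j:p_j>1\}$. If $S$ is empty, the clairvoyant earns at most $1$. Otherwise, every $j\in S$ satisfies
$$x_j(S)\ge G_j(0)e^{-h\lambda_S}\ge G_j(0)\,x_0(S).$$
So (3) gives $\sum_{j\in S}(p_j-1)G_j(0)\le1$. Under any coupling, $P(U_j>U_0)\le G_j(0)$. The clairvoyant therefore earns at most
$$1+\sum_{j\in S}(p_j-1)P(U_j>U_0)\le2 .$$
■

### A.6. Proofs of Theorem 2 and Corollary 3.

**Proof of Theorem 2.** (a) Every product has hazard rate at most $B\overline h_F$. When $\alpha_j=B$, its hazard rate tends to this value. Apply Theorem 1.

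(b) The upper bound is Lemma 1 with $r=0$, and the case $Q=1$ is trivial. For $Q\ge2$, let $G=1-F$ and let all $\alpha_j=B$. Given $0<d_1<\dots<d_{Q-1}<1$, put
$$\ell_j=F^{-1}(d_j),\qquad s_j=F^{-1}(1-d_j),\qquad v_j=\ell_j-s_j/B .$$
Then
$$G_j(\lambda)=G\big(s_j+B(\lambda-\ell_j)\big).\tag{8}$$
In particular, $G_j(\ell_j)=d_j=F(\ell_j)$. So $\{j\}$ has level $\ell_j$ and purchase probability $d_j$.

Let $H$ be the hazard rate of $F$. It is non-decreasing, so (8) gives, for $j<i$,
$$G_j(\ell_i)/d_j\le\exp\big(-B\,H(s_j)(\ell_{j+1}-\ell_j)\big).$$
Fix $d_{j+1}$ and let $d_j$ decrease to zero. The factors $H(s_j)$ and $\ell_{j+1}-\ell_j$ are positive and do not decrease. The first tends to infinity if $\overline h_F=\infty$, and the second does if the support is unbounded below.

For each $n\ge2$, we may therefore set $d_{Q-1}=1/n$ and choose successively $d_j\le d_{j+1}/n$ with $H(s_j)(\ell_{j+1}-\ell_j)\ge n$. Lemma 3 applies with $r=0$. ■

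**Proof of Corollary 3.** With equal exponents and purchase capacity $1$, the MDC shares are $x_j=(a_jx_0-\gamma_j)^+$, where $a_j>0$ and $\gamma_j>0$ can be chosen freely (Sun et al. 2020, Appendix B.3).

For $n\ge3$ and $j<Q$, take $a_j=1$ and $\gamma_j=1-2d_j$, where $d_j=n^{j-Q}$. Then $x_j(\{j\})=d_j$, and $G_j(\ell_i)=(2d_j-d_i)^+=0$ for $j<i$. These are the hypotheses of Lemma 3 with $r=0$.

For the dominant product, take $\gamma_Q=1$ and let $a_Q\to\infty$. In every assortment containing it, $x_j\le x_0\le2/a_Q$ for all other products $j$. Its share thus tends to one, which is all that Lemma 2 uses. The upper bound is again Lemma 1. ■

### A.7. Proof of Theorem 3.

**Proof.** *Upper bound.* We verify the hypothesis of Lemma 1 with $r=1/K$. Fix $j\in S$, and put $s=-\lambda_{\{j\}}$ and $\lambda=\lambda_S$. Then $s+\lambda\ge0$.

By symmetry, $x_j(\{j\})=F(-s)=G(s)$. This share also equals $G(\alpha_j(-s-v_j))$. Since $G$ is strictly decreasing, $\alpha_j(-s-v_j)=s$. Hence
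$$x_j(S)=G\big(s+\alpha_j(s+\lambda)\big)\ge G\big((1+B)(s^++\lambda^+)\big)\ge\frac1K\,G(s^++\lambda^+),$$
where the last step uses (i).

If $s,\lambda\ge0$, then (ii) gives $G(s^++\lambda^+)\ge G(s)G(\lambda)$. Otherwise exactly one of them is negative and $s^++\lambda^+$ equals the other, so the same inequality holds. Since $G(s)G(\lambda)=x_j(\{j\})\,x_0(S)$, Lemma 1 applies. Its constant is
$$1+\sum_{i=0}^{Q-2}\big(1-\tfrac1K\big)^i=1+K\Big(1-\big(1-\tfrac1K\big)^{Q-1}\Big).$$

*Lower bound.* The case $Q=1$ is trivial. For $Q\ge2$, use the products (8) with $s_j=-\ell_j=n^{Q-j}$ and $d_j=G(s_j)$, and let $n\to\infty$. By (i), $G(t)\sim ct^{-\nu}$ for some $c>0$. Thus $d_{Q-1}\to0$, and for $j<i$,
$$\frac{d_j}{d_i}\to0,\qquad\frac{G_j(\ell_i)}{d_j}=\frac{G\big((1+B)s_j-Bs_i\big)}{G(s_j)}\to(1+B)^{-\nu}.$$
Lemma 3 with $r=1/K$ gives the matching bound.

*Cauchy marginals.* Here $tG(t)=t\arctan(1/t)/\pi$, which increases to $1/\pi$. This is (i). For $0\le s\le t$, it gives $G(s+t)\ge G(2t)\ge G(t)/2\ge G(s)G(t)$, which is (ii).

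*MMM.* Writing $t=\sinh z$ gives
$$G(t)=\frac1{1+e^{2z}},\qquad t^2G(t)=\frac{(1-e^{-2z})^2}{4(1+e^{-2z})}.$$
The second expression increases to $1/4$ on $z\ge0$, which is (i). If also $s=\sinh y$ with $y,z\ge0$, then $s+t\le\sinh(y+z)$. Therefore
$$\frac1{G(s+t)}\le1+e^{2y+2z}\le(1+e^{2y})(1+e^{2z}),$$
which is (ii). ■
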